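# Alternated inertial projection and contraction algorithms for inconsistent linear equations: the exact stability region in finite dimensions and its failure in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract**
Tan, Qin and Wang proved the weak convergence of two alternated inertial projection and contraction algorithms for consistent split feasibility problems. We study what survives without consistency, for linear equations that have a least-squares solution and for a constant inertial parameter. Both algorithms are then governed by two effective relaxation factors $0<\omega\le\Omega<2$. For every matrix, the asymptotic error is bounded by a multiple of the noise level, uniformly in the starting points, if and only if
$$\omega>1\qquad\text{or}\qquad(1-\omega)(2\Omega-1)^2>1 .$$
When $\omega>1$, the iterates stay bounded for every bounded operator between Hilbert spaces. For an open set of parameters satisfying the second inequality, however, we construct a compact operator and a starting point with unbounded iterates. Thus stability in all finite dimensions does not imply stability in Hilbert space.

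**Keywords** Split feasibility problem · Projection and contraction method · Alternated inertial method · Inconsistent problem · Polyak step size · Counterexample

**Mathematics Subject Classification (2010)** 47J25 · 65J20 · 65K10 · 65K15

## 1 Introduction

This paper examines how far the consistency assumption can be removed from two recent convergence theorems for the split feasibility problem (SFP). Let $A:\mathcal H_1\to\mathcal H_2$ be a bounded linear operator between real Hilbert spaces, and let $C\subset\mathcal H_1$ and $Q\subset\mathcal H_2$ be nonempty closed convex sets. The SFP of Censor and Elfving [1] reads
$$\text{find } x^*\in C \text{ such that } Ax^*\in Q. \tag{1.1}$$

Tan, Qin and Wang [2] proposed two projection and contraction algorithms for (1.1) with relaxation and alternated inertia. One uses nonnegative inertia and the other negative inertia. Their convergence theorems extend earlier finite-dimensional results to Hilbert spaces, and they require (1.1) to have a solution.

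Arbitrarily small noise can destroy this requirement. We consider the basic case
$$C=\mathcal H_1,\qquad Q=\{g\},\qquad \delta:=\min_x\|Ax-g\|, \tag{1.2}$$
where the minimum is assumed to be attained, and we call $\delta$ the noise level. With a constant inertial parameter $\theta>-1$, both algorithms reduce on (1.2) to one recurrence, in which two relaxation factors $a$ and $b=a(1+\theta)$ alternate. The two parameter ranges of [2] together fill the square $0<a,b<2$. Put $\omega:=\min\{a,b\}$, $\Omega:=\max\{a,b\}$, and
$$\boxed{\mathcal S:=\left\{(a,b)\in(0,2)^2 \;\middle|\; \omega>1\ \text{ or }\ (1-\omega)(2\Omega-1)^2>1\right\}.}$$

Our results for (1.2) are as follows. We assume $\delta>0$ except where stated otherwise.

(i) If $(a,b)\in\mathcal S$ and $A$ has closed range, the asymptotic distance of the iterates from a least-squares solution is $O(\delta)$, uniformly in the starting points (Theorem 3.1). Outside $\mathcal S$ this fails for two equations in one unknown, and the iterates can be unbounded unless $a=b=1$ (Theorem 4.1). In particular, positive inertia can stabilize an under-relaxed algorithm, but only if $\theta>1$.

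(ii) If $\omega>1$, the iterates are bounded for every bounded operator. For generic starting points, their asymptotic error has the exact order $\delta/\|A\|$, whatever the conditioning (Theorem 3.2). The same argument gives a lower bound for ill-posed problems with $\delta=0$: these parameters save at most a constant factor in iterations over the CQ algorithm (Corollary 3.1).

(iii) For a nonempty open subset of $\mathcal S$, there are a compact injective operator and a starting point with unbounded iterates (Theorem 4.2). Hence the passage from Euclidean to Hilbert spaces, which [2] achieves for consistent problems, fails for these parameters without consistency.

(iv) Statement (i) does not extend to general $Q$. For every $(a,b)\in\mathcal S$, the iterates can be unbounded when $Q$ is a disc in the plane (Theorem 4.1).

Section 2 reviews earlier work and derives the recurrence. Section 3 contains the stability analysis, and Section 4 the counterexamples. Section 5 states what remains open.

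## 2 Background and preliminaries

### 2.1 Background

The CQ algorithm of Byrne [3] is
$$\boxed{x_{n+1}=P_C\big(x_n-\lambda A^*(\mathrm{Id}-P_Q)Ax_n\big),\qquad 0<\lambda<2/\|A\|^2 .}$$
On (1.2) it is the Landweber iteration, which converges to a least-squares solution whether or not $\delta=0$. Its step size depends on $\|A\|$. López et al. [4] removed this dependence with a step of Polyak's type [5], and Dong et al. [6] introduced projection and contraction step lengths for the SFP. Both rules rely on the optimal residual being zero.

Alternated inertia is due to Mu and Peng [7]. Iutzeler and Hendrickx [8] analyzed it as an additional relaxation of every second step, a viewpoint that we also use. Shehu and Gibali [9] applied it to the SFP, and Dong, Liu and Yao [10] combined it with projection and contraction steps.

Tan, Qin and Wang [2] added a relaxation parameter, a second step size and a non-monotonic step size rule. We recall their methods for constant $\theta$. Here $C=\{c\le0\}$ and $Q=\{q\le 0\}$ for convex functions $c$ and $q$.

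---

**Algorithm 2.1** (Variant I is [2, Algorithm 3.3] and Variant II is [2, Algorithm 3.4].)

**Initialization:** Choose $x_0,x_1\in\mathcal H_1$ and $\lambda_1>0$. For $n\ge1$, do the following.

*Step 1.* Put $w_n=x_n$ for even $n$, and $w_n=x_n+\theta(x_n-x_{n-1})$ for odd $n$. With $\eta_n\in\partial c(w_n)$ and $\zeta_n\in\partial q(Aw_n)$, put
$$C_n=\{x\mid c(w_n)+\langle\eta_n,x-w_n\rangle\le0\},\qquad Q_n=\{y\mid q(Aw_n)+\langle\zeta_n,y-Aw_n\rangle\le0\},$$
and $\nabla f_n=A^*(\mathrm{Id}-P_{Q_n})A$.

*Step 2.* Put $y_n=P_{C_n}(w_n-\beta\lambda_n\nabla f_n(w_n))$ and
$$d_n=w_n-y_n-\beta\lambda_n\big(\nabla f_n(w_n)-\nabla f_n(y_n)\big),\qquad 
\varphi_n=\frac{\langle w_n-y_n,d_n\rangle+\beta\lambda_n\|(\mathrm{Id}-P_{Q_n})Ay_n\|^2}{\|d_n\|^2}.$$

*Step 3.* Put $z_n=w_n-\tau\varphi_nd_n$ (Variant I) or $z_n=P_{C_n}(w_n-\tau\varphi_n\lambda_n\nabla f_n(y_n))$ (Variant II).

*Step 4.* Put $x_{n+1}=(1-\alpha)w_n+\alpha z_n$ and
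$$\lambda_{n+1}=\min\left\{\frac{\mu\|w_n-y_n\|}{\|\nabla f_n(w_n)-\nabla f_n(y_n)\|},\ \xi_n\lambda_n+\rho_n\right\},$$
omitting the first entry if its denominator vanishes.

---

Throughout, the parameters satisfy the conditions of [2], except that we exclude $\theta=-1$.

(P0) $\mu\in(0,1)$, $\alpha\in(0,1]$, $\xi_n\ge1$, $\rho_n\ge0$, $\sum(\xi_n-1)<\infty$ and $\sum\rho_n<\infty$.

(P1) In Variant I, $0<\beta<1/\mu$, $0<\tau<2$ and $0\le\theta<2/(\alpha\tau)-1$.

(P2) In Variant II, $0<\tau/2<\beta<1/\mu$ and $-1<\theta<0$.

We shall see that on (1.2) both variants take relaxed Polyak steps in which the optimal value $\delta$ is underestimated by $0$. For such steps, Polyak [5] bounded the error of the best iterate. The closest earlier work we know is that of Orabona and D'Orazio [11]. They show that underestimation makes the minimizer an unstable fixed point, exhibit a cycle, and prove almost sure nonconvergence for a scalar quadratic. These results do not decide when the whole sequence stays bounded.

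Boundedness without consistency has been studied for relaxed projections onto finitely many affine subspaces. Meshulam [12] proved it in Euclidean spaces, and Bauschke and Tung [13] proved it in Hilbert spaces under a regularity assumption. Those iterations consist of nonexpansive maps, whereas ours has a pole at each least-squares solution.

Two of our tools are classical. The description of gradient methods by transformations of spectral measures is due to Akaike [14]; see Pronzato, Wynn and Zhigljavsky [15] for Hilbert spaces and for a discussion of chaos under constant under-relaxation. The scalar maps in Section 4.1 are relatives of Boole's transformation [16].

We are thus led to the following question: *For which relaxation and inertial parameters is Algorithm 2.1 stable under inconsistent data, and is the answer the same in finite and infinite dimensions?*

### 2.2 Preliminaries

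We always take $A\ne0$ and
$$c\equiv-1,\qquad q(y)=\|y-g\|-r .$$
The radius is $r=0$, which gives (1.2), except in Section 4.1, where $0\le r<\delta$. Define
$$a:=\begin{cases}\alpha\tau&\text{in Variant I},\\ \alpha\tau/\beta&\text{in Variant II},\end{cases}\qquad b:=a(1+\theta),\qquad \gamma_n:=\begin{cases}a&\text{for odd }n,\\ b&\text{for even }n.\end{cases}$$
Condition (P1) yields exactly the pairs $0<a\le b<2$, and (P2) yields exactly the pairs $0<b<a<2$.

**Definition 2.1** A *run* is an infinite sequence $\{x_n\}$ generated by Algorithm 2.1, so that $d_n\neq0$ for all $n$. An *orbit* is an infinite sequence $\{w_n\}$ such that, for all $n\ge1$, $A^*(Aw_n-g)\ne0$ and
$$w_{n+1}=w_n-t_nA^*(Aw_n-g),\qquad t_n:=\gamma_n\frac{\|Aw_n-g\|\,(\|Aw_n-g\|-r)}{\|A^*(Aw_n-g)\|^2}. \tag{2.1}$$

**Lemma 2.1** *The points $w_n$ of every run form an orbit, and*
$$x_{2n}=w_{2n},\qquad x_{2n+1}=w_{2n}+\tfrac ab\,(w_{2n+1}-w_{2n})\qquad(n\ge1). \tag{2.2}$$
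*Conversely, after $(A,g,r)$ is multiplied by a sufficiently small positive constant, every orbit comes from a run. This scaling leaves the orbits unchanged.*

*Proof* We have $C_n=\mathcal H_1$. If $A^*(Aw_n-g)=0$, then $y_n=w_n$ and $d_n=0$. Otherwise $\zeta_n=(Aw_n-g)/\|Aw_n-g\|$. Put
$$v=A^*\zeta_n\ne0,\qquad h=q(Aw_n)>0,\qquad s=\beta\lambda_n\|v\|^2.$$
The formula for the projection onto a half-space gives
$$\nabla f_n(w_n)=hv,\qquad(\mathrm{Id}-P_{Q_n})Ay_n=h(1-s)_+\zeta_n,\qquad d_n=\beta\lambda_n\nabla f_n(y_n)=\beta\lambda_nh(1-s)_+v .$$
Hence $d_n\neq0$ if and only if $s<1$. In that case the numerator of $\varphi_n$ equals
$$\beta\lambda_nh^2\big(s(1-s)+(1-s)^2\big)=\beta\lambda_nh^2(1-s).$$
Therefore $\varphi_nd_n=hv/\|v\|^2$, and in both variants $x_{n+1}=w_n-a\,hv/\|v\|^2$. For odd $n$ we have $w_{n+1}=x_{n+1}$. For even $n$ we have $w_{n+1}=w_n+(1+\theta)(x_{n+1}-w_n)$. This proves (2.1) and (2.2).

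By induction, $\lambda_n\le\bar\lambda:=(\lambda_1+\sum\rho_j)\prod\xi_j<\infty$. After scaling, $\beta\bar\lambda\|A\|^2<1$, so $s<1$ at every step. The choice $x_0=x_1=w_1$ then produces any given orbit. □

**Remark 2.1** By (2.2), a run is bounded if and only if its orbit is bounded. Deleting the first term of an orbit for $(a,b)$ gives an orbit for $(b,a)$. For counterexamples it therefore suffices to construct orbits, with $a$ and $b$ in either order.

Let $r=0$. Given an orbit, let $x^\dagger$ be the least-squares solution nearest to $w_1$, and put
$$B:=A^*A,\qquad e_n:=w_n-x^\dagger\in(\ker A)^\perp,\qquad u_n:=\|Ae_n\|>0 .$$
Then (2.1) becomes
$$e_{n+1}=(\mathrm{Id}-t_nB)e_n,\qquad t_n=\gamma_n\frac{u_n^2+\delta^2}{\|Be_n\|^2}. \tag{2.3}$$
Expanding the inner products gives
$$\|e_{n+1}\|^2=\|e_n\|^2-t_n\big((2-\gamma_n)u_n^2-\gamma_n\delta^2\big), \tag{2.4}$$
$$\langle Ae_{n+1},Ae_n\rangle=(1-\gamma_n)u_n^2-\gamma_n\delta^2. \tag{2.5}$$

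Let $E$ be the spectral measure of $B$, and let $L>0$ be the largest point of the support of $\langle E(\cdot)e_1,e_1\rangle$. We have $L=\|A\|^2$ unless $w_1$ lies in a countable union of proper closed affine subspaces. This is the meaning of "generic" in Section 1. The spectral support of $e_n$ does not grow with $n$, so
$$\|Be_n\|^2\le Lu_n^2,\qquad t_n\ge\omega/L. \tag{2.6}$$

We also use Chebyshev's integral inequality: reweighting a probability measure on $\mathbb R$ by a nonnegative nondecreasing function cannot decrease its mean. Likewise, a nonnegative nonincreasing weight cannot increase the mean.

## 3 Stability analysis

In this section $r=0$. We first show that it is enough to bound the step sizes $t_n$.

**Lemma 3.1** *Let $\delta>0$, and suppose that a run satisfies $t_n\le T$ for all large $n$. Then*
$$\limsup_{n\to\infty}\|x_n-x^\dagger\|\le K_0\sqrt T\,\delta,$$
*where $K_0$ depends only on $a$ and $b$. Moreover, the means $\bar w_n:=\sum_{j\le n}t_jw_j\big/\sum_{j\le n}t_j$ converge strongly to $x^\dagger$.*

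*Proof* Let $P=E([0,1/T])$. For large $n$ and $0<s\le1/T$, (2.6) gives $0\le1-t_ns\le1-\omega s/L$. Since $e_n\perp\ker A$, dominated convergence yields $Pe_n\to0$. We also have $\|e_n\|^2\le\|Pe_n\|^2+Tu_n^2$.

Put $U^2=4/(2-\Omega)$. If $u_n>U\delta$, then (2.4) and (2.6) give
$$\|e_{n+1}\|^2\le\|e_n\|^2-2\omega\delta^2/L.$$
Thus $u_n\le U\delta$ for infinitely many $n$. For each large $n$ of this kind, (2.4) gives
$$\|e_{n+1}\|^2\le\|Pe_n\|^2+(U^2+2)T\delta^2 .$$
The error decreases at all other steps, so $\limsup\|e_n\|^2\le(U^2+2)T\delta^2$. The first claim follows from (2.2).

Finally, $\sum t_j=\infty$. Hence $P(\bar w_n-x^\dagger)\to0$, and
$$\|(\mathrm{Id}-P)(\bar w_n-x^\dagger)\|\le T\|B(\bar w_n-x^\dagger)\|=\frac{T\|e_1-e_{n+1}\|}{\sum_{j\le n}t_j}\to0. \qquad\square$$

### 3.1 Operators with closed range

If $A$ has closed range, let $\sigma>0$ be the largest constant such that $\|Ax\|\ge\sigma\|x\|$ on $(\ker A)^\perp$. For a matrix, this is the smallest positive singular value.

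**Theorem 3.1** *Let $(a,b)\in\mathcal S$. There is a constant $K=K(a,b)$ such that, whenever $A$ has closed range and $\delta>0$, every run on (1.2) satisfies*
$$\limsup_{n\to\infty}\|x_n-x^\dagger\|\le K\delta/\sigma\qquad\text{and}\qquad \bar w_n\to x^\dagger .$$

*Proof* By (2.5) and the Cauchy–Schwarz inequality,
$$u_{n+1}\ge\big|(1-\gamma_n)u_n-\gamma_n\delta^2/u_n\big| .$$
If $\gamma_n>1$, the right-hand side is at least $2\sqrt{\gamma_n(\gamma_n-1)}\,\delta$. When $\omega>1$, this applies at every step.

Suppose instead that $(1-\omega)(2\Omega-1)^2>1$. Then $\omega<1<\Omega$, and the inequality can be written as
$$4\Omega(\Omega-1)(1-\omega)>\omega.$$
This says that the increasing function $u\mapsto(1-\omega)u-\omega\delta^2/u$ is positive at $u=2\sqrt{\Omega(\Omega-1)}\,\delta$. Every step $n\ge2$ with $\gamma_n=\omega$ follows a step with factor $\Omega$, so $u_n$ is at least this value of $u$.

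In both cases there is $k=k(a,b)>0$ such that $u_n\ge k\delta$ for $n\ge3$. Since $\|Be_n\|\ge\sigma u_n$, we obtain $t_n\le2(1+k^{-2})/\sigma^2$ for $n\ge3$. Now apply Lemma 3.1. □

**Remark 3.1** For Variant I, the condition $(a,b)\in\mathcal S$ holds if $\alpha\tau>1$ and fails if $\alpha\tau=1$. For $\alpha\tau<1$ it reads
$$1+\theta>\frac1{2s(1-s)},\qquad s=\sqrt{1-\alpha\tau}.$$
The right-hand side is at least $2$, so $\theta>1$ is necessary. For example, if $\alpha\tau=3/4$, then (P1) allows $0\le\theta<5/3$, and the stable values are exactly $1<\theta<5/3$.

### 3.2 General bounded operators

Without closed range, a lower bound on $u_n$ no longer bounds $t_n$. When $\omega>1$, we can instead compare the recurrence with the power method. Put
$$K_\omega:=\prod_{j=0}^\infty\left(1+\frac{1}{(\omega-1)^2\,\omega^{2j}}\right)<\infty .$$

**Lemma 3.2** *Let $\omega>1$ and $\delta\ge0$. Then every orbit satisfies $t_n\le2K_\omega/L$ for all large $n$.*

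*Proof* Let $\nu_n$ be the measure $s\,\langle E(ds)e_n,e_n\rangle$ with an added atom of mass $\delta^2$ at $0$. Put
$$m_k(n)=\int s^k\,d\nu_n,\qquad R_k(n)=\frac{m_{k+1}(n)}{m_k(n)}\qquad(k\ge0).$$
By (2.3),
$$d\nu_{n+1}=(1-t_ns)^2d\nu_n,\qquad t_n=\gamma_n/R_0(n).$$
By the Cauchy–Schwarz inequality, $R_k(n)$ is nondecreasing in $k$. We claim that
$$R_k(n+1)\ge\frac{R_{k+2}(n)}{1+(\omega-1)^{-2}\omega^{-k}}. \tag{3.1}$$

Fix $n$ and $k$, and omit the index $n$. Let
$$I=\int_{s\ge1/t}s^k(1-ts)^2\,d\nu=\int_{s>0}(t-1/s)_+^2\,s^{k+2}\,d\nu .$$
The weight $(t-1/s)_+^2$ is nondecreasing, so Chebyshev's inequality gives
$$m_{k+1}(n+1)\ge R_{k+2}\,I.$$
On $[0,1/t)$ we have $s^k(1-ts)^2\le t^{-k}$, so
$$m_k(n+1)\le I+t^{-k}m_0.$$
Next,
$$\int_{s>0}(t-1/s)_+\,s^{k+2}\,d\nu\ge m_{k+2}\Big(t-\frac1{R_{k+1}}\Big)\ge m_{k+2}\,\frac{\gamma-1}{R_0}>0.$$
The Cauchy–Schwarz inequality and $m_{k+2}\ge m_0R_0^{k+2}$ therefore give
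$$I\ge(\gamma-1)^2R_0^k\,m_0=(\gamma-1)^2\gamma^k\,t^{-k}m_0 .$$
Since $\gamma\ge\omega$, these estimates prove (3.1).

Apply (3.1) repeatedly, going back in time with $k=0,2,\dots,2n-4$. This gives $R_0(n)\ge R_{2n-2}(1)/K_\omega$. The normalized measures $s^k\,d\nu_1$ concentrate at $L$ as $k\to\infty$, so $R_k(1)\to L$. Hence $\limsup t_n\le\Omega K_\omega/L<2K_\omega/L$. □

**Theorem 3.2** *Let $(a,b)\in(1,2)^2$. There is a constant $K=K(a,b)$ such that, for every problem (1.2) with $\delta>0$, every run satisfies*
$$\frac{a\,\delta}{\sqrt L}\le\limsup_{n\to\infty}\|x_n-x^\dagger\|\le\frac{K\delta}{\sqrt L}\qquad\text{and}\qquad\bar w_n\to x^\dagger .$$

*Proof* The upper bound and the convergence of the means follow from Lemmas 3.1 and 3.2. For even $n$, (2.2), (2.3) and (2.6) give
$$\|x_{n+1}-x_n\|=a\,\frac{u_n^2+\delta^2}{\|Be_n\|}\ge\frac{2a\delta}{\sqrt L}.$$
The lower bound follows from the triangle inequality. □

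Lemma 3.2 also limits the speed of the algorithms on consistent problems. The following bound holds for each individual instance that satisfies its hypothesis.

**Corollary 3.1** *Let $(a,b)\in(1,2)^2$ and $\delta=0$. Consider a run that is ill-posed in the sense that $E((0,s])e_1\ne0$ for every $s>0$. Let $\{v_n\}$ be the CQ sequence with step size $1/L$ and $v_1=w_1$, and put $k=\lceil4K_\omega\rceil$. Then there is $c_0>0$, depending on the run, such that*
$$\|w_{n+1}-x^\dagger\|\ge c_0\,\|v_{kn+1}-x^\dagger\|\qquad\text{for all }n\ge1 .$$

*Proof* Choose $N$ such that $t_j\le2K_\omega/L$ for $j\ge N$. Put $s_0=1/(2\sup_jt_j)<L$ and $P=E([0,s_0])$. For $0\le s\le s_0$, we have $1-t_js\ge1/2$ for all $j$, and
$$1-t_js\ge e^{-2t_js}\ge(1-s/L)^k\qquad(j\ge N).$$
With $v:=v_{kn+1}-x^\dagger=(\mathrm{Id}-B/L)^{kn}e_1$, it follows that $\|e_{n+1}\|\ge2^{-N}\|Pv\|$. On the other hand,
$$\|(\mathrm{Id}-P)v\|\le(1-s_0/L)^{kn}\|e_1\|\le\frac{\|e_1\|}{\|Pe_1\|}\,\|Pv\| .$$
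Combining the two inequalities proves the claim. □

**Remark 3.2** The proof of Lemma 3.2 uses only $1<\omega\le\gamma_n\le\Omega<2$, so it also covers variable inertial parameters within such bounds. The parameters chosen in [2, Section 4] give $(a,b)=(1.2,1.44)$ for Variant I and $(4/3,16/15)$ for Variant II. Both pairs lie in $(1,2)^2$. We have not optimized the constants.

## 4 Counterexamples

### 4.1 Unbounded iterates on the real line

**Example 4.1** Let $\mathcal H_1=\mathbb R$, $\mathcal H_2=\mathbb R^2$, $Ax=(x,0)$, $g=(0,1)$ and $0\le r<1$. Then $Q$ is the closed disc of radius $r$ about $g$, and $\delta=1$. By (2.1), $u_n=|w_n|$ satisfies $u_{n+1}=F_{\gamma_n}(u_n)$, where
$$F_\gamma(u)=u\,|1-\gamma H(u)|,\qquad H(u)=\frac{\varrho(\varrho-r)}{u^2},\qquad\varrho=\sqrt{u^2+1}.$$
We have $H>\varrho/(\varrho+1)>1/2$, $H(0+)=\infty$ and $H(\infty)=1$. For $r=0$,
$$F_\gamma(u)=|(1-\gamma)u-\gamma/u| .$$

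If $\gamma\ne1$, then $F_\gamma(u)\to\infty$ both as $u\to0$ and as $u\to\infty$. Moreover, $F_\gamma$ is then finite-to-one, because $F_\gamma(u)=v$ implies a quartic equation in $\varrho$ with leading coefficient $(1-\gamma)^2$.

We say that a point *terminates* if one of its iterates is $0$.

**Lemma 4.1** *In Example 4.1, let $a\ne1$ and $b\ne1$, and assume one of the following conditions:*

(a) *$\Omega\,\inf H<1$;*

(b) *$r=0$, $\omega<1<\Omega$ and $(1-\omega)(2\Omega-1)^2\le1$.*

*Then there is an unbounded orbit.*

*Proof* We first show that every half-line $(R,\infty)$ contains a terminating point, whichever of the two maps is applied first. Suppose not. The successive images $I_n$ of the half-line are then intervals, unbounded above, and $I_n$ contains no zero of $F_{\gamma_n}$. So $I_n$ lies to the right of all such zeros.

In case (a), both maps have a zero. Let $u_\gamma$ be the largest zero of $F_\gamma$.

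- If $\gamma<1$, then $\gamma/2<\gamma H<1$ on $(u_\gamma,\infty)$.
- If $\gamma>1$, then $\gamma H>1$ on $(u_\gamma,\infty)$. The inequality $H<1$ is equivalent to $r\varrho>1$. It holds at $u_\gamma$, and hence beyond it. So $1<\gamma H<\gamma$ on $(u_\gamma,\infty)$.

Thus every step multiplies the iterate by at most $\max\{1-\omega/2,\,\Omega-1\}<1$. This is impossible, since the iterates stay above $\min\{u_a,u_b\}>0$.

In case (b), if $\gamma_n=\omega$, then $I_n$ lies strictly to the right of the zero of $F_\omega$, and there $F_\omega(u)\le(1-\omega)u$. By assumption, this zero satisfies
$$\sqrt{\omega/(1-\omega)}\ge2\sqrt{\Omega(\Omega-1)}=\min F_\Omega .$$
Consequently, if $\gamma_n=\Omega$, then $I_n$ cannot contain the minimizer $\sqrt{\Omega/(\Omega-1)}$ of $F_\Omega$. It lies to the right of this point, where $F_\Omega(u)\le2(\Omega-1)u$. Two steps therefore multiply the iterate by at most
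$$2(\Omega-1)(1-\omega)\le\frac{2(\Omega-1)}{(2\Omega-1)^2}\le\frac14 .$$
This again contradicts the positive lower bound on the iterates.

Now let $I$ be a bounded open interval containing a terminating starting point $\bar u$, whose $n$th term is $0$. The maps are continuous and finite-to-one. Hence $u_{n+1}$ is a continuous function of $u_1$ on a punctured neighbourhood of $\bar u$, and it tends to $\infty$ as $u_1\to\bar u$. Its values therefore cover a half-line.

By the first part, $I$ contains a point $\bar u'$ that has $u_{n+1}>n$ and terminates later. Choose an open interval $I'\ni\bar u'$ whose closure lies in $I$ and on whose closure $u_{n+1}$ is defined and exceeds $n$. Repeat the construction with $I'$ and $\bar u'$. The indices $n$ increase strictly, so a common point of the nested closed intervals has an infinite unbounded orbit. □

**Theorem 4.1** *Consider Example 4.1, scaled as in Lemma 2.1.*

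(i) *If $r=0$, $(a,b)\notin\mathcal S$ and $(a,b)\ne(1,1)$, then there is an unbounded run.*

(ii) *If $r=0$ and $a=b=1$, then $\limsup|x_n|$ takes arbitrarily large values as the starting points vary.*

(iii) *If $(a,b)\in\mathcal S$, then there is an unbounded run for every $r<1$ sufficiently close to $1$.*

*In particular, the error bound of Theorem 3.1 holds for all matrices if and only if $(a,b)\in\mathcal S$.*

*Proof* Let $r=0$, so that $\inf H=1$. If neither factor is $1$, then $(a,b)\notin\mathcal S$ means that (a) or (b) of Lemma 4.1 holds.

Otherwise, by Remark 2.1, we may assume that $a=1$. Since $F_1(u)=1/u$, the odd terms are generated by
$$u\mapsto|bu+(b-1)/u| .$$
If $b>1$, they tend to $\infty$. If $b<1$, this map is $F_{1-b}$, which has an unbounded orbit by Lemma 4.1 applied to the pair $(1-b,1-b)$. If $b=1$, then $|x_n|$ alternates between $u_1$ and $1/u_1$. This proves (i) and (ii).

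For (iii), note that $a,b\ne1$ on $\mathcal S$. As $r\to1$, $H$ converges pointwise to $\varrho/(\varrho+1)$, whose infimum is $1/2<1/\Omega$. So (a) of Lemma 4.1 holds for $r$ close to $1$. □

### 4.2 Stability in every finite dimension, but not in Hilbert space

We now show that the closed range assumption in Theorem 3.1 cannot be dropped. For suitable parameters, an oscillation along one singular vector passes to a slightly smaller singular value as soon as that component is present, however small it is. The abandoned components would eventually grow again and stop this descent. We prevent this by arranging that each of them is annihilated exactly by a short step.

Let $\mathcal X=\ell^2((0,1])$, with unit vectors $\mathbf 1_s$. Put
$$(Bx)(s)=s\,x(s),\qquad Ax=(B^{1/2}x,0)\in\mathcal X\times\mathbb R,\qquad g=(0,1).$$
We will pass to a separable subspace at the end. Here $x^\dagger=0$ and $\delta=1$, and (2.3) reads $e_{n+1}=\Phi_{\gamma_n}(e_n)$, where
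$$\Phi_\gamma(x)=x-T_\gamma(x)Bx,\qquad T_\gamma(x)=\gamma\,\frac{m(x)+1}{\|Bx\|^2},\qquad m(x)=\langle x,Bx\rangle .$$
These maps are continuous on $\mathcal X\setminus\{0\}$, and $\Phi_\gamma$ does not enlarge supports.

On vectors with one nonzero coordinate, $\Phi_\gamma$ changes $m$ into
$$G_\gamma(m)=m\big(1-\gamma(1+1/m)\big)^2,\qquad\text{with}\qquad G_\gamma'(m)=(1-\gamma)^2-\gamma^2/m^2.$$
Let $G=G_b\circ G_a$. The pair $(a,b)=(7/12,7/4)$ lies in $\mathcal S$, since $(1-a)(2b-1)^2=125/48$. For this pair,
$$G_a(7)=\tfrac79,\qquad G(7)=7,\qquad G'(7)=-\tfrac92\cdot\tfrac16=-\tfrac34,\qquad a\big(1+\tfrac17\big)=\tfrac23,\qquad b\big(1+\tfrac97\big)=4 .$$

By the implicit function theorem, $(7/12,7/4)$ has an open neighbourhood $\mathcal U\subset\mathcal S$ on which $a<2/3$ and $G$ has a fixed point $M>6$ satisfying
$$|G'(M)|<1,\qquad \kappa:=a\Big(1+\frac1M\Big)\in(0.65,\,0.68),\qquad b\Big(1+\frac1{G_a(M)}\Big)\in(3.9,\,4.1). \tag{4.1}$$
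Fix $(a,b)\in\mathcal U$.

For a finitely supported $x\ne0$, let $\ell(x)$ and $h(x)$ be the smallest and largest points of its support. Define a probability vector $\pi_x$ and its spread $D(x)$ by
$$\pi_x(s)=\frac{s\,x(s)^2}{m(x)},\qquad D(x)=\sum_s\Big(\frac{s}{\ell(x)}-1\Big)\pi_x(s)\ge0 .$$
Then
$$T_\gamma(x)\,\ell(x)=\gamma\,\frac{1+1/m(x)}{1+D(x)}. \tag{4.2}$$

We use the following terms.

- $V_\eta$ is the set of finitely supported $x\neq0$ with $D(x)<\eta^2$ and $|m(x)-M|<\eta$.
- The vector $x$ is *admissible* if $T_a(x)h(x)\le1$.
- The step $x\mapsto\Phi_\gamma(x)$ is *regular* if the restriction of $\Phi_\gamma$ to the coordinate space $\mathbb R^{\operatorname{supp}x}$ has an invertible derivative at $x$.

**Lemma 4.2** *There are $\eta_0\in(0,1)$, $\chi\in(0,1)$ and $K_1>0$ with the following property. Let $0<\eta\le\eta_0$ and let $x\in V_\eta$ be admissible. Put*
$$\ell=\ell(x),\quad t=T_a(x),\quad x'=\Phi_a(x),\quad t'=T_b(x'),\quad x''=\Phi_b(x').$$
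*Then:*

(i) *$0.65<t\ell<0.68$, $3.9<t'\ell<4.1$, $h(x)<2\ell$ and $\ell(x'')=\ell$;*

(ii) *for every $s\in\operatorname{supp}x$,*
$$\left|\frac{x''(s)}{x''(\ell)}\right|\le\Big(1-\frac12\Big(\frac s\ell-1\Big)\Big)\left|\frac{x(s)}{x(\ell)}\right|;$$

(iii) *$|m(x'')-M|\le\chi\,|m(x)-M|+K_1D(x)$, and $x''\in V_\eta$;*

(iv) *both steps are regular.*

*Proof* Write $m=m(x)$ and $D=D(x)$. For small $\eta_0$, the bounds on $t\ell$ follow from (4.1) and (4.2). Admissibility then gives $h(x)\le1/t<2\ell$.

For polynomials $P$ of bounded degree with bounded coefficients, it follows that
$$\sum_sP(s/\ell)\,\pi_x(s)=P(1)+O(D).$$
Here and below, the implied constants depend only on $a$ and $b$. Together with (4.2), this gives successively
$$m(x')=G_a(m)+O(D),\qquad\|Bx'\|^2/\ell=G_a(m)+O(D),$$
$$t'\ell=b\big(1+1/G_a(m)\big)+O(D),\qquad m(x'')=G(m)+O(D).$$
By (4.1), and after decreasing $\eta_0$, we obtain the bounds on $t'\ell$ and the inequality in (iii). Neither $t\ell$ nor $t'\ell$ equals $1$, so $\ell(x'')=\ell$.

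We have $|x''(s)|=p(s)|x(s)|$, where $p(s)=(1-ts)(t's-1)$ is concave and nonnegative on $[\ell,1/t]$. Moreover,
$$\frac{\ell\,p'(\ell)}{p(\ell)}=\frac{t'\ell}{t'\ell-1}-\frac{t\ell}{1-t\ell}<\frac{39}{29}-\frac{13}{7}<-\frac12 .$$
The tangent inequality at $\ell$ gives (ii). Concavity also shows that $p$ decreases on $[\ell,1/t]$. Since $\pi_{x''}$ is proportional to $p^2\pi_x$, Chebyshev's inequality gives $D(x'')\le D$. If $\chi+K_1\eta_0<1$, we conclude that $x''\in V_\eta$.

For (iv), consider any finitely supported $y\ne0$, and put $T=T_\gamma(y)$ and $\psi_s=s^2y(s)^2/\|By\|^2$. The derivative of $\Phi_\gamma$ at $y$ is
$$\operatorname{diag}(1-Ts)-(By)(\nabla T_\gamma(y))^{\mathsf T},\qquad \frac{\partial T_\gamma}{\partial y(s)}=\frac{2s\,y(s)(\gamma-Ts)}{\|By\|^2}. \tag{4.3}$$
Since $\sum\psi_s=1$, its determinant on $\mathbb R^{\operatorname{supp}y}$ is
$$2(1-\gamma)\sum_s\psi_s\prod_{s'\ne s}(1-Ts')-\prod_s(1-Ts). \tag{4.4}$$
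If no factor $1-Ts$ vanishes, (4.4) is zero only when
$$\sum_s\psi_s\,\frac{2(1-\gamma)}{1-Ts}=1.$$

For the first step, $2(1-a)>2/3$ and $0\le1-ts<0.35$. If no factor vanishes, the sum above exceeds $1$. If $t\,h(x)=1$, exactly one factor vanishes, and (4.4) consists of one nonzero term. For the second step, the sum is less than $2/2.9<1$. So both steps are regular. □

**Definition 4.1** A finitely supported vector $e_1$ is *good* if it has an orbit with the following properties:

- every step is regular;
- for all large odd $n$, the term $e_n$ is admissible and lies in $V_{\eta_0}$;
- the *surviving set* $J=\bigcap_n\operatorname{supp}e_n$ has at least two points.

Good vectors exist. Take $e_1$ with support $\{s,1\}$ and $m(e_1)=M$, where $\max\{0.68,(1+\eta_0^2)^{-1}\}<s<1$. By Lemma 4.2 and induction, all its odd terms lie in $V_{\eta_0}$ and satisfy $t_n<0.68/s<1$.

Let $e_1$ be good, and put $\ell=\min J$ and $h=\max J$. For large $n$ we have $\operatorname{supp}e_n=J$. By Lemma 4.2(ii), (iii) and (4.2), along odd $n$,
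$$D(e_n)\to0,\qquad m(e_n)\to M,\qquad t_n\to\kappa/\ell. \tag{4.5}$$
Admissibility and Lemma 4.2(i) then give
$$\kappa h\le\ell,\qquad\text{and}\qquad\|e_n\|^2\ge\frac{m(e_n)}{2\ell}>\frac1\ell\quad\text{for large odd }n. \tag{4.6}$$

The next lemma removes the largest surviving coordinate by an arbitrarily small change of the starting point.

**Lemma 4.3** *Let $e_1$ be good, with surviving set $J$ and $h=\max J$. Every neighbourhood of $e_1$ contains a good vector with surviving set $(J\setminus\{h\})\cup J'$ and support $\operatorname{supp}e_1\cup J'$, where $J'$ is a finite nonempty subset of $(0,\min J)$ and $\min J'<0.68\,h$.*

*Proof* Let $\ell=\min J$, and let $h'$ be the second largest point of $J$. By (4.2), we can choose $\eta\le\eta_0$, depending only on $h/h'$, such that
$$(1+\eta^2)\,T_a(x)\,\ell(x)<\kappa h/h'\qquad\text{for all }x\in V_\eta. \tag{4.7}$$

*Adding one coordinate.* Choose $s_0$ with
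$$1+\eta^2/2<\ell/s_0<1+\eta^2,$$
avoiding the countable set $\operatorname{supp}e_1\cup\{1/t_n\mid n\ge1\}$. By (4.5), there is an odd $N$ such that

- $\operatorname{supp}e_N=J$;
- $t_nh<1$ for all odd $n\ge N$ (equality would annihilate the coordinate $h$);
- $|m(e_N)-M|<\eta$ and $(\ell/s_0)(1+D(e_N))<1+\eta^2$.

Then $y_\varepsilon:=e_N+\varepsilon\mathbf 1_{s_0}$ lies in $V_\eta$ for $0<\varepsilon\le\varepsilon_0$, provided that $\varepsilon_0$ is small.

*Lifting the perturbation to time $1$.* Put $J_n=\operatorname{supp}e_n\cup\{s_0\}$. By (4.3), the derivative of the $n$th step on $\mathbb R^{J_n}$ is block diagonal at $e_n$. One block is invertible by regularity, and the other is $1-t_ns_0\neq0$. So this step maps a neighbourhood of $e_n$ in $\mathbb R^{J_n}$ diffeomorphically onto a neighbourhood of $e_{n+1}$ in $\mathbb R^{J_n}\supset\mathbb R^{J_{n+1}}$.

Apply the local inverses for $n=N-1,\dots,1$. After decreasing $\varepsilon_0$, each $y_\varepsilon$ with $0<\varepsilon\le\varepsilon_0$ is the $N$th term of a sequence generated by the recurrence from a point as close to $e_1$ as we wish. For $n\le N$, the $n$th term of this sequence has support exactly $J_n$. Its first $N-1$ steps are regular by continuity.

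*Continuing after time $N$.* Let $t_n(\varepsilon)$, $n\ge N$, be the step sizes generated from $y_\varepsilon$. Let $\varepsilon>0$. By Lemma 4.2, each odd term lies in $V_\eta$ and has smallest support point $s_0$, provided that the earlier odd terms from time $N$ on are admissible. For such a term, (4.7) and (4.6) give
$$t_n(\varepsilon)\,h'<\frac{\kappa h}{(1+\eta^2)s_0}<\frac{\kappa h}{\ell}\le1. \tag{4.8}$$
The even steps annihilate no coordinate, by Lemma 4.2(i). So only the coordinate $h$ can vanish or violate admissibility. There are two cases.

*Case 1: $t_n(\varepsilon_0)h<1$ for all odd $n\ge N$.* The lift of $y_{\varepsilon_0}$ is then good, with surviving set $J\cup\{s_0\}$.

*Case 2: there is a first odd $n_0\ge N$ with $t_{n_0}(\varepsilon_0)h\ge1$.* Let $Z$ be the set of $\varepsilon\in[0,\varepsilon_0]$ such that $t_n(\varepsilon)$ is defined and $t_n(\varepsilon)h<1$ for all odd $n\in[N,n_0]$. This set is relatively open, contains $0$, and does not contain $\varepsilon_0$. Let $\varepsilon_1>0$ be the smallest point of its complement.

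By Lemma 4.2, the recurrence continues as long as the odd terms are admissible. So there is a first odd $n_1\in[N,n_0]$ with $t_{n_1}(\varepsilon_1)h\ge1$. Letting $\varepsilon\uparrow\varepsilon_1$ shows that
$$t_{n_1}(\varepsilon_1)\,h=1.$$
The term at time $n_1$ is therefore admissible, and this step annihilates the coordinate $h$. By (4.8), all later odd terms are admissible. The lift of $y_{\varepsilon_1}$ is thus good, with surviving set $(J\setminus\{h\})\cup\{s_0\}$. Lemma 4.2(i) at time $n_1$ gives $s_0<0.68\,h$.

In Case 2 we are done. In Case 1, the points $h$ and $h'$ are unchanged, so we repeat the construction with the same $\eta$. Each repetition divides the smallest surviving point by more than $1+\eta^2/2$. By (4.6), that point is at least $\kappa h$ as long as $h$ survives. Hence Case 2 occurs after finitely many repetitions. Each perturbation can be taken small enough to stay in the given neighbourhood. □

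**Theorem 4.2** *Let $(a,b)\in\mathcal U$ or $(b,a)\in\mathcal U$. Then every run on every finite-dimensional problem (1.2) with $\delta>0$ is bounded. However, there is a problem (1.2) with $\delta>0$, with a compact injective operator $A:\ell^2\to\ell^2\times\mathbb R$ and with a unique least-squares solution, on which some run is unbounded.*

*This applies, for example, to Variant I with $\alpha\tau=7/12$ and $\theta=2$, and to Variant II with $\alpha\tau/\beta=7/4$ and $\theta=-2/3$.*

*Proof* The first claim follows from Theorem 3.1. For the second, Remark 2.1 lets us assume that $(a,b)\in\mathcal U$.

Take a good vector with surviving set $J$, and apply Lemma 4.3 exactly $|J|$ times. This removes the points of $J$ in decreasing order. The last one removed is $\min J$, so the new smallest surviving point is less than $0.68\min J$. By repetition, every neighbourhood of a good vector contains good vectors whose smallest surviving point is arbitrarily close to $0$.

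By (4.6) and continuity, we can now choose closed balls $\mathcal B_1\supset\mathcal B_2\supset\cdots$ in $\mathcal X$, with positive radii tending to $0$, and indices $n_1<n_2<\cdots$, such that

- the centre of $\mathcal B_j$ is a good vector, obtained by Lemma 4.3 from the preceding centre (for $j=1$, from the two-point vector above);
- for every $e_1\in\mathcal B_j$, the recurrence is defined up to time $n_j$, and $\|e_{n_j}\|>j$.

The common point of these balls has an infinite unbounded orbit.

This orbit is supported in the union $\Sigma$ of the supports of the centres. Each coordinate added in the construction is smaller than all earlier ones, so $\Sigma$ is a decreasing sequence tending to $0$. The restriction of $A$ to $\ell^2(\Sigma)$ is therefore compact and injective, and $0$ is the unique least-squares solution. By Lemma 2.1, after scaling, the orbit comes from an unbounded run. □

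## 5 Conclusions

For inconsistent linear equations and constant inertia, the two projection and contraction algorithms of [2] are stable in finite dimensions exactly on $\mathcal S$. This set consists of the square $(1,2)^2$ and two side regions, in which a sufficiently long step compensates for an under-relaxed one. On the square, the iterates remain bounded for all bounded operators. On an open part of each side region, they can be unbounded for a compact operator. No pair in $\mathcal S$ guarantees bounded iterates once $Q$ may be a disc.

Two questions remain open. We have not determined which points of the side regions, if any, give bounded iterates for all bounded operators. Also, the starting point in Theorem 4.2 is specially constructed, and we do not know whether unbounded iterates can occur for generic starting points when $(a,b)\in\mathcal S$ and $Q$ is a point.
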